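# Which iterations are dual coordinate ascent methods?

Claude

*Autonomous unpublished manuscript*

We study Han's method, the cyclic dual block coordinate ascent method for minimizing a squared distance plus $K$ convex functions. The method *simulates* a self-map of a compact subset of $\mathbb R^n$ with factor $\rho\in(0,1)$ if a fixed number of sweeps has the effect of applying the map to an affinely encoded input and multiplying the whole primal sequence by $\rho$. The functions, the dimension and the number of sweeps may depend on the map and on $\rho$. For $K\ge3$ and every $\rho$, we show that the maps that can be simulated are exactly the Lipschitz maps. With $K\ge3$ polyhedral functions, all piecewise affine maps can be simulated if and only if $\rho\le\exp(-2\pi\tan(\pi/K))$. With two functions, a case that includes the method of multipliers, all $L$-Lipschitz maps can be simulated if $\rho L<1$, but not if $\rho L>1$. As an application, the primal iterates for a non-strictly convex semialgebraic program with three blocks can follow any piecewise affine dynamics, although every subproblem has a unique solution.

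*Key words:* Dual block coordinate ascent, Han's method, Dykstra's algorithm, method of multipliers, products of projections.

## 1. Introduction

Tseng [16] showed that the decomposition method of Han [9, 10] and the method of multipliers are both instances of one dual block coordinate ascent (DBCA) algorithm. For indicator functions, Han's method is Dykstra's algorithm [5], whose dual interpretation also appears in [7]. Tibshirani [15] gave further equivalences, with coordinate descent for regression and with a special case of the alternating direction method. Each of these results starts from a known algorithm and recognizes it as coordinate ascent. Where does the list end? We ask which iterations occur inside Han's method, and how the answer depends on the number $K$ of blocks and on whether the functions are polyhedral.

Our first main result is that three blocks suffice for every Lipschitz map. Up to a prescribed geometric factor $\rho^t$, its orbits are subsequences of the iterates of Han's method (Theorem 3.1). Every Lipschitz iteration that converges to a point linearly and uniformly on a compact invariant set can even be recovered without rescaling. Two blocks, and hence the method of multipliers, are strictly weaker (Proposition 5.1).

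Our second main result is that polyhedral functions are subject to a sharp restriction. They simulate all piecewise affine maps precisely when $\rho$ is at most

$$\rho_K=\exp(-2\pi\tan(\pi/K)) \tag{1.1}$$

(Theorem 3.2). The reason is a fact about arbitrary closed convex sets: runs that spiral into the origin, shrinking by $\rho$ in each revolution, exist with arbitrarily long periods if and only if $\rho\le\rho_K$ (Theorem 3.3).

Earlier work on the trajectories of these methods gives linear convergence for half-spaces [4], examples of arbitrarily long stalling [2], and a nonconvergent block coordinate descent for a smooth convex function [3]. We know of no earlier description of the maps that can occur. The work closest to (1.1) concerns subspaces, for which a sweep is a product of orthogonal projections. The possible numerical ranges of such products were determined in [13], and the same plane regions arise as ranges of Bargmann invariants [6]. That theory does not cover general sets, for which the sweep is nonlinear and the multipliers affect the iterates.

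Several of our tools are borrowed. We build convex functions from prescribed subgradients, as in [12, Section 24] and [14]. Cycles on regular polygons were used for the heavy-ball method in [8]. The proof of Theorem 3.3 is a frequency domain argument in the spirit of [17].

Section 2 defines simulation and Section 3 states the main results. Sections 4 and 5 relate them to Tseng's convergence theorem and to the method of multipliers. Sections 6 and 7 contain the proofs.

We regard $\mathbb C^q$ as a real Euclidean space with $\langle a,b\rangle=\operatorname{Re}(a^*b)$. For a closed convex set $C$, we write $\iota_C$ for its indicator function and $P_C$ for the projection onto it. For a proper closed convex function $h$, $\operatorname{prox}_h(w)$ is the minimizer of $h(x)+\frac12\|x-w\|^2$. Both $\operatorname{prox}_h$ and $I-\operatorname{prox}_h$ are nonexpansive, and $x=\operatorname{prox}_h(x+y)$ if and only if $y\in\partial h(x)$ [12, Section 31]. If $C$ is a cone with polar $C^\circ$, then

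$$y\in\partial\iota_C(x)\iff x\in C,\quad y\in C^\circ,\quad \langle x,y\rangle=0. \tag{1.2}$$

A map is *piecewise affine* if it is the restriction of a continuous map on $\mathbb R^n$ with finitely many affine pieces. Each coordinate of such a map is a maximum of finitely many minima of finitely many affine functions [11].

## 2. Problem description

Let $h_1,\dots,h_K$ ($K\ge2$) be proper closed convex functions on $\mathbb R^m$, and consider

$$\min_x\ \tfrac12\|x-d\|^2+h_1(x)+\dots+h_K(x). \tag{2.1}$$

Put $h_{r+K}=h_r$. We use the cyclic order and zero initial multipliers.

**Han's method.** Set $x^0=d$ and $y^r=0$ for $r\le0$. For $r\ge1$, set

$$x^r=\operatorname{prox}_{h_r}(x^{r-1}+y^{r-K}),\qquad y^r=x^{r-1}+y^{r-K}-x^r. \tag{2.2}$$

Equivalently, $(x^r,y^r)$ is the unique solution of

$$x^r+y^r=x^{r-1}+y^{r-K},\qquad y^r\in\partial h_r(x^r). \tag{2.3}$$

By [16, Section 4], each step maximizes the dual functional of (2.1) over one block of multipliers. We call $K$ consecutive steps a *sweep*, and the sequence $\{x^r(d)\}_{r\ge1}$ the *run* from $d$.

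Throughout, $Z$ is a nonempty compact subset of $\mathbb R^n$, $\Phi$ maps $Z$ into itself, and $0<\rho<1$.

**Simulation.** The functions $h_1,\dots,h_K$ *simulate $\Phi$ with factor $\rho$* if there are an integer $N\ge1$ and affine maps $E,F:\mathbb R^n\to\mathbb R^m$, with $F$ injective, such that

$$x^1(Ez)=Fz,\qquad x^{r+NK}(Ez)=\rho\,x^r(E\Phi(z))\qquad\forall z\in Z,\ \forall r\ge1. \tag{2.4}$$

Thus, after $N$ sweeps, the run that encodes $z$ becomes a scaled copy of the run that encodes $\Phi(z)$. In particular,

$$x^{1+tNK}(Ez)=\rho^tF\Phi^t(z),\qquad t=0,1,\dots. \tag{2.5}$$

A simulating run tends to $0$ linearly, uniformly in $z$. By (2.3), its multipliers are uniformly bounded and converge linearly in each block. Some rescaling is needed in general, because under Assumption C of [16] the run converges, whereas an orbit of $\Phi$ need not. The simulations asserted below all satisfy that assumption.

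**Lemma 2.1.** *For $r\ge0$, the maps $d\mapsto x^r$ and $d\mapsto y^r$ are $2^r$-Lipschitz.*

**Proof.** For $r\ge1$, both are nonexpansive functions of $x^{r-1}+y^{r-K}$. Use induction on $r$. □

## 3. Main results

We first allow arbitrary convex functions.

**Theorem 3.1.** *Let $K\ge3$. The following hold:*

(a) *Some $K$ functions simulate $\Phi$ with factor $\rho$ if and only if $\Phi$ is Lipschitz.*

(b) *If $\Phi$ is Lipschitz and $\sup_{z\in Z}\|\Phi^t(z)\|=O(\rho^t)$, then there are $h_1,\dots,h_K$, an integer $N$, an affine map $E$ and a linear map $A$ such that $Ax^{1+tNK}(Ez)=\Phi^t(z)$ for all $z\in Z$ and $t\ge0$.*

*In both parts one can take $m=2K(2n+1)$, with $h_2,\dots,h_K$ indicator functions of subspaces.*

For polyhedral functions, the factor can no longer be chosen freely.

**Theorem 3.2.** *Let $K\ge3$ and let $\rho_K$ be given by* (1.1). *The following hold:*

(a) *If $\rho\le\rho_K$, then every piecewise affine $\Phi$ is simulated with factor $\rho$ by the indicator functions of one polyhedral cone and $K-1$ subspaces.*

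(b) *If $\rho>\rho_K$, then some piecewise affine self-map of $[-1,1]$ is not simulated with factor $\rho$ by any $K$ polyhedral functions, whatever $m$ and $N$ may be.*

(c) *If $\rho>\sqrt{\rho_K}$, then some such map is not simulated with factor $\rho$ by the indicator functions of any $K$ closed convex sets.*

For example, $\rho_3=e^{-2\pi\sqrt3}$ and $\rho_4=e^{-2\pi}$, and $1-\rho_K\sim2\pi^2/K$ as $K\to\infty$. The factor in (a) does not depend on the dimension, the number of pieces or the Lipschitz constant of $\Phi$.

To explain the constant, consider a run with

$$x^{r+NK}=\rho x^r\qquad\forall r\ge1. \tag{3.1}$$

We call it *straight* if $x^{r+K}=\rho^{1/N}x^r$ for all $r\ge1$. Otherwise we call it a *spiral* with factor $\rho$ and period $N$.

**Theorem 3.3.** *Consider problems* (2.1) *in which each $h_k$ is polyhedral or is the indicator function of a closed convex set.*

(a) *If $K\ge3$ and $\rho\le\rho_K$, then spirals with factor $\rho$ exist for every period $N\ge2$, even for subspaces.*

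(b) *If $K\ge3$ and $\rho>\rho_K$, then there is an integer $N_0(K,\rho)\ge1$ such that no spiral with factor $\rho$ has period $N\ge N_0(K,\rho)$, in any dimension.*

(c) *If $K=2$, then there are no spirals.*

Geometrically, the logarithmic spiral $\theta\mapsto\rho_K^{\theta/2\pi}e^{i\theta}$ is tangent at $1$ to a side of the polygon spanned by the $K$th roots of unity.

We note two limits of these results. For general closed convex sets, Theorem 3.2 places the threshold for simulation between $\rho_K$ and $\sqrt{\rho_K}$, and we do not determine it. Also, parts (b) and (c) of that theorem use all of (2.4), not only its consequence (2.5).

## 4. Relation with Tseng's convergence theorem

The DBCA algorithm allows primal variables in which the cost is not strictly convex. Theorem 3.1(a) of [16] states that the primal sequence is bounded and that its cluster points are optimal. We show that this conclusion leaves room for arbitrary piecewise affine dynamics. We need a variant of Theorem 3.2(a), which is proved along with it in Section 6.

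**Lemma 4.1.** *Let $K=3$ and $\rho=\rho_3$. Every piecewise affine $\Phi$ is simulated with factor $\rho$ by*

$$h_1=c\operatorname{dist}(\cdot,C)+\tfrac\nu2\|\cdot\|^2$$

*and two indicator functions of subspaces, for some polyhedral cone $C$ and some $c,\nu>0$. Moreover, some linear functional takes the value $\rho^{j/N}$ at $x^{1+3j}(Ez)$, for all $j\ge0$ and $z\in Z$.*

**Proposition 4.1.** *Let $\Phi$ be piecewise affine. There are semialgebraic convex functions $f_1,f_2,f_3$, an affine map $E$, an integer $N$ and a continuous injection $H$ on $Z$ such that, for each $z\in Z$, the program*

$$\begin{aligned}&\text{minimize}&&\tfrac12\|x_0-Ez\|^2+f_1(x_1,\zeta)+f_2(x_2)+f_3(x_3)\\&\text{subject to}&&x_0-x_k=0,\quad k=1,2,3,\end{aligned}$$

*satisfies Assumptions A and B of* [16] *and has the following property. In the cyclic DBCA algorithm started at zero multipliers, every subproblem has a unique solution, the multipliers converge linearly, and*

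$$\zeta^{1+3tN}=H(\Phi^t(z)),\qquad t=0,1,\dots.$$

**Proof.** Take the simulation of Lemma 4.1. For $x,\zeta\in\mathbb R^m$ with $\|\zeta\|\le1$, let

$$\varphi(x,\zeta)=\max_{\|v\|=1}\frac{\max\{0,\langle x,v\rangle\}^2}{2+\langle\zeta,v\rangle},$$

and let $\varphi=\infty$ when $\|\zeta\|>1$. Each quotient is convex in $(x,\zeta)$. Hence $\varphi$ is convex, and it is closed, semialgebraic and continuous on its domain.

Let $x\ne0$. Taking $v=x/\|x\|$ gives $\varphi(x,\zeta)\ge\|x\|^2/3$, with strict inequality unless $\zeta=x/\|x\|$. For that $\zeta$ equality holds, since $s^2/(2+s)$ is increasing on $[0,1]$.

Put $f_1(x,\zeta)=c\operatorname{dist}(x,C)+\frac{3\nu}2\varphi(x,\zeta)$, $f_2=h_2$ and $f_3=h_3$. Then $f_1$ is co-finite and has the origin in the interior of its domain, while $f_2$ and $f_3$ are polyhedral and finite at the origin. So Assumptions A and B hold.

Since $\min_\zeta f_1(\cdot,\zeta)=h_1$, the DBCA algorithm reduces to (2.2). At a step $r=1+3j$ we have $x^r\ne0$ by Lemma 4.1, so the unique minimizing $\zeta$ is $x^r/\|x^r\|$. By (2.5), the claim holds with $H(z)=Fz/\|Fz\|$. This map is injective because $F(Z)$ lies in a hyperplane that misses the origin. □

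For instance, let $\Phi$ act on each coordinate of $[0,1]^n$ by the tent map, and let $z$ have a dense orbit. The cluster points of the primal sequence then contain a homeomorphic copy of $[0,1]^n$.

## 5. Relation with the method of multipliers

Let $K=2$ and $h_2=\iota_{\{0\}}$. With $p^0=d$ and $p^{j+1}=y^{2j+1}$, iteration (2.2) becomes

$$x^{2j+1}=\arg\min_x\ h_1(x)-\langle p^j,x\rangle+\tfrac12\|x\|^2,\qquad p^{j+1}=p^j-x^{2j+1}. \tag{5.1}$$

This is the method of multipliers with unit penalty, where $h_1$ is the optimal cost as a function of the constraint residual (cf. [16, Section 5]).

**Proposition 5.1.** *Let $K=2$ and $L>0$.*

(a) *If $\rho L<1$, then every $L$-Lipschitz $\Phi$ is simulated with factor $\rho$ by a real-valued $h_1$ and $h_2=\iota_{\{0\}}$.*

(b) *If $\rho L>1$, then no two functions simulate $\Phi(z)=\min\{Lz,1\}$ on $[0,1]$ with factor $\rho$.*

The proof uses a device that we need again in Section 6. We first allow the convex function to change from sweep to sweep. We then add a coordinate that acts as a clock, so that a single function serves for all sweeps.

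For $s\in\mathbb C$, an *$s$-chain* is a finite or infinite sequence of pairs of bounded maps $a_j,b_j:Z\to\mathbb C^p$, $j=0,1,\dots$, with

$$a_{j+1}+b_{j+1}=b_j+sa_j.$$

A chain of length $N$ *carries* $a_0+b_0$ to $b_{N-1}+sa_{N-1}$. Define

$$\Delta(a,b;a',b')=\langle a,b\rangle+\langle a',b'\rangle-2\langle a',b\rangle.$$

A chain is *admissible* if $\Delta(a_j(z),b_j(z);a_j(z'),b_j(z'))\ge0$ for all $j,z,z'$. The quantity $\Delta$ is additive over groups of coordinates, and for real $\alpha,\beta$,

$$\Delta(\alpha u,\beta u;\alpha u',\beta u')=\alpha\beta\|u-u'\|^2. \tag{5.2}$$

Suppose that a chain of length $N$ carries $e(z)$ to $\rho e(\Phi(z))$, for some map $e$. We extend it to an infinite chain by

$$(a_{j+N},b_{j+N})(z)=\rho\,(a_j,b_j)(\Phi(z)). \tag{5.3}$$

This preserves admissibility. With $\lambda=\rho^{1/N}$, there is a constant $R$ such that

$$\|a_j(z)\|\le R\lambda^j,\qquad\|b_j(z)\|\le R\lambda^j\qquad\forall j,z. \tag{5.4}$$

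**Lemma 5.1.** *Let an infinite admissible $s$-chain satisfy* (5.4) *with $0<\lambda<1$. Put $S=\operatorname{diag}(0,s,\dots,s)$ and*

$$X_j=((1-\lambda)\lambda^j,\ \varepsilon a_j),\qquad Y_j=(\lambda^{j+1},\ \varepsilon b_j).$$

*For small $\varepsilon>0$, there is a real-valued convex function $h\ge0$ such that, for all $j$ and $z$,*

$$Y_j\in\partial h(X_j),\qquad X_{j+1}+Y_{j+1}=Y_j+SX_j. \tag{5.5}$$

**Proof.** The recursion is immediate. We claim that $\Delta(X_j(z),Y_j(z);X_l(z'),Y_l(z'))\ge0$ for all $j,l,z,z'$. For $j=l$ this is admissibility. For $j\ne l$, by (5.2) the first coordinate contributes

$$\lambda(1-\lambda)(\lambda^j-\lambda^l)^2\ge\lambda(1-\lambda)^3\lambda^{2\min\{j,l\}}.$$

The other coordinates contribute at least $-4\varepsilon^2R^2\lambda^{2\min\{j,l\}}$. So the claim holds for small $\varepsilon$. Let

$$h(x)=\sup_{j,z}\ \langle Y_j(z),x\rangle-\tfrac12\langle X_j(z),Y_j(z)\rangle.$$

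By (5.4), $h$ is finite and nonnegative. By the claim, the supremum at $x=X_l(z')$ is attained at $(l,z')$. Hence $Y_l(z')\in\partial h(X_l(z'))$. □

**Proof of Proposition 5.1.** (a) Choose an integer $M\ge2$ so large that, with $\theta=\pi/(2M)$, the number $c=\cos^M\theta<1$ satisfies $c^3\ge\rho L$. Put

$$(\alpha_j,\beta_j)=\cos^j\theta\,(\cos j\theta,\sin j\theta),\qquad 0\le j\le M.$$

Each of these points after the first is the projection of its predecessor onto a line through the origin. Thus

$$c_j:=(\alpha_j-\alpha_{j+1})\alpha_{j+1}=-(\beta_j-\beta_{j+1})\beta_{j+1}\ge0.$$

Suppose that $u,v:Z\to\mathbb R^n$ are bounded and $\|v(z)-v(z')\|\le\|u(z)-u(z')\|$ for all $z,z'$. We rotate one into the other in the doubled space, much as in [1]. Let $w_j=(\alpha_ju,\beta_jv)$, $a_j=w_j-w_{j+1}$ and $b_j=w_{j+1}$. By (5.2), the $j$th pair has

$$\Delta=c_j\big(\|u(z)-u(z')\|^2-\|v(z)-v(z')\|^2\big)\ge0.$$

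So this is an admissible $0$-chain carrying $(u,0)$ to $(0,cv)$.

Now begin with the pair $a_0=(1-c)(z,0)$, $b_0=c(z,0)$, which is admissible by (5.2). Follow it by the above chain with $u=cz$ and $v=\rho\Phi(z)/c^2$. Then use that chain again, with the two halves exchanged and $u=v=\rho\Phi(z)/c$. The result carries $(z,0)$ to $\rho(\Phi(z),0)$.

Extend this chain by (5.3) and apply Lemma 5.1. With $h_1=h$ and $Ez=X_0(z)+Y_0(z)$, the run is $x^{2j+1}=X_j(z)$, $x^{2j+2}=0$. Since $X_0$ is affine and injective and $X_{j+N}(z)=\rho X_j(\Phi(z))$, we obtain (2.4).

(b) For $K=2$, (2.3) gives $x^{r-1}+y^{r-2}=d-y^{r-1}$. By induction, $y^r$ and $x^r$ are $r$-Lipschitz in $d$. But by (2.5), the Lipschitz constant of $z\mapsto x^{1+2tN}(Ez)$ is a fixed positive multiple of $(\rho L)^t$. This is a contradiction for large $t$. □

We leave the case $\rho L=1$ undecided.

## 6. Construction of the simulations

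In this section $K\ge3$. We prove Theorems 3.1, 3.2(a) and 3.3(a), and Lemma 4.1. Let $\Pi$ be the convex hull of the $K$th roots of unity, and let

$$\mathcal S=\{\sigma^K\mid\sigma\in\Pi\}.$$

The first lemma shows that $K-1$ subspaces can supply the matrix $S$ in (5.5). The circulant vectors in its proof are known from the linear theory [6, 13].

**Lemma 6.1.** *Let $S$ be a $q\times q$ diagonal matrix with entries in $\mathcal S$. There are a linear isometry $J:\mathbb C^q\to\mathbb C^{qK}$ and subspaces $L_2,\dots,L_K$ of $\mathbb C^{qK}$ with the following property. Let $h$ be proper closed convex and let $X_j,Y_j$ satisfy* (5.5). *Put $h_1(JX)=h(X)$, with $h_1=\infty$ off the range of $J$, and $h_k=\iota_{L_k}$ for $k\ge2$. Then the run from $d=J(X_0+Y_0)$ is*

$$x^{jK+1}=JX_j,\qquad x^{jK+k}=P_{L_k}\cdots P_{L_2}JX_j\quad(2\le k\le K). \tag{6.1}$$

**Proof.** First let $q=1$ and $S=\sigma^K$. Write $\sigma=\sum_{l=0}^{K-1}\gamma_l\eta^l$, where $\eta=e^{2\pi i/K}$, $\gamma_l\ge0$ and $\sum_l\gamma_l=1$. The unit vectors $c_k=(\sqrt{\gamma_l}\,\eta^{-kl})_{l=0}^{K-1}$ satisfy $c_{k+1}^*c_k=\sigma$ and $c_{K+1}=c_1$. With $JX=Xc_1$ and $L_k=\mathbb Cc_k$, we get

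$$J^*P_{L_K}\cdots P_{L_2}J=S.$$

Direct sums give the same identity for every $q$.

For $k\ge2$, the multiplier of block $k$ always lies in $L_k^\perp$, so its step is simply $x^r=P_{L_k}x^{r-1}$. Also, $\operatorname{prox}_{h_1}=J\operatorname{prox}_hJ^*$. Suppose that

$$J^*(x^{jK}+y^{jK+1-K})=X_j+Y_j,$$

as is true for $j=0$. Then $x^{jK+1}=JX_j$, $J^*y^{jK+1}=Y_j$ and $J^*x^{(j+1)K}=SX_j$. By (5.5), the supposition holds for $j+1$. □

From now on, $\kappa=3^{-K}$.

**Lemma 6.2.** *The interior of $\mathcal S$ contains $[0,1)$ and $i\kappa$. It also contains $\rho^{1/N}e^{2\pi i/N}$ whenever $\rho\le\rho_K$ and $N\ge2$.*

**Proof.** The map $\sigma\mapsto\sigma^K$ is open, so it suffices to find $K$th roots in the interior of $\Pi$. That interior contains $[0,1)$ and the disc $|\sigma|<1/2$, which proves the first statement.

For the second, let $T=\tan(\pi/K)$, $\theta=2\pi/(NK)$ and $\sigma=\rho^{1/(NK)}e^{i\theta}$. In the sector $0<\arg\sigma<2\pi/K$, the interior of $\Pi$ is given by $\operatorname{Re}\sigma+T\operatorname{Im}\sigma<1$. Since $\rho\le\rho_K$, we have $|\sigma|\le e^{-T\theta}$, and so

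$$\operatorname{Re}\sigma+T\operatorname{Im}\sigma\le e^{-T\theta}(1+T\theta)<1.\qquad\square$$

**Proof of Theorem 3.3(a).** Apply Lemma 6.1 with $q=1$, $S=\rho^{1/N}e^{2\pi i/N}$, $h=0$, $X_j=S^j$ and $Y_j=0$. The run satisfies $x^{r+K}=Sx^r$ and $x^1\neq0$, so it is a spiral. □

We next construct $i\kappa$-chains. For a polyhedral cone $D\subset\mathbb C^p$, the *gate* of $D$ is the map

$$w\mapsto w-P_Dw+i\kappa P_Dw.$$

It is one step of an $i\kappa$-chain, with $a=P_Dw$ and $b=w-a$. By (1.2), this step is admissible, since $\Delta=-2\langle a',b\rangle\ge0$. Unlike the steps in Section 5, gates can increase distances.

**Lemma 6.3.**

(a) *Every real $p\times p$ matrix agrees on $\mathbb R^p$ with a composition of gates of subspaces.*

(b) *If $\Phi$ is piecewise affine and $p$ is large enough, then some composition of gates sends $(z,1,0)$ to $\rho(\Phi(z),1,0)$ for all $z\in Z$.*

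**Proof.** (a) Fix a unit vector $v\in\mathbb R^p$. Let $\Gamma_\psi$ be the gate of the real line spanned by $ie^{i\psi}v$. It is real-linear and fixes every real vector orthogonal to $v$. From $e^{i(\psi-\theta)}=e^{i\psi}(\cos\theta-i\sin\theta)$ we get

$$\Gamma_\psi(e^{i(\psi-\theta)}v)=(\cos\theta+\kappa\sin\theta)\,e^{i\psi}v.$$

Hence $\Gamma_0\Gamma_\theta$ multiplies $v$ by $\cos^2\theta-\kappa^2\sin^2\theta$, which takes every value in $[-\kappa^2,1]$. For $\theta=2\pi/M$, the composition $\Gamma_{M\theta}\cdots\Gamma_{2\theta}\Gamma_\theta$ multiplies $v$ by $(\cos\theta+\kappa\sin\theta)^M$, which exceeds $1$ for large integers $M$.

Combining these operations gives $I+(c-1)vv^{\mathrm T}$ for every real $c$. Every symmetric matrix is a product of such matrices, and so is every orthogonal matrix, being a product of reflections. The polar decomposition completes the proof.

(b) Let $e_l$ be a coordinate vector. Apply to a real vector the gate of $\mathbb R_+e_l$ and then the gate of $\mathbb R\,ie_l$. The $l$th coordinate $\xi$ becomes $\xi-(1+\kappa^2)\max\{\xi,0\}$, and the other coordinates do not change.

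By (a), we can copy coordinates into spare ones and form linear combinations of them. We can therefore compute $\max\{\xi,0\}$, and hence maxima and minima. The stored constant $1$ lets us compute affine functions of $z$. The max–min representation now yields $\Phi(z)$, and a last matrix puts the result in place and clears the spare coordinates. □

We begin each of the chains below with two gates of $D=\mathbb C^p$, followed by gates for the matrix $-\kappa^{-2}I$. This prefix leaves a real input unchanged. It ensures that the length $N$ is at least $2$, that $a_0$ equals the input, and that $b_0=0$.

**Proof of Theorem 3.1.** If $\Phi$ is simulated, then $F\Phi$ is Lipschitz by (2.5) and Lemma 2.1. Since $F$ is affine and injective, $\Phi$ is Lipschitz.

Conversely, let $\Psi:Z\to\mathbb R^n$ be Lipschitz, and choose $\delta>0$ so that $\delta\Psi$ is nonexpansive. Take $p=2n$ and the input $(z,0)$. After the prefix, use the pair

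$$a=\tfrac12(z,\delta\Psi(z)),\qquad b=\tfrac12(z,-\delta\Psi(z)),$$

which is admissible by (5.2). The gate of $i\mathbb R^p$ sends its output $b+i\kappa a$ to

$$\tfrac12\big((1-\kappa^2)z,\ -(1+\kappa^2)\delta\Psi(z)\big).$$

By Lemma 6.3(a), further gates send this to $(\Psi(z),0)$. We have obtained an admissible $i\kappa$-chain, of length $N$ say, that carries $(z,0)$ to $(\Psi(z),0)$. All its terms are linear functions of $(z,\Psi(z))$.

For (a), take $\Psi=\rho\Phi$, extend the chain by (5.3), and apply Lemma 5.1. By Lemma 6.2, Lemma 6.1 applies with $q=2n+1$. Put $E=J(X_0+Y_0)$ and $F=JX_0$. These maps are affine, and $F$ is injective. Since $X_{j+N}(z)=\rho X_j(\Phi(z))$, (6.1) gives (2.4).

For (b), take $\Psi=\Phi$ and extend the chain by (5.3) with the factor $\rho$ omitted. For $0\le j<N$, the terms with index $tN+j$ are fixed linear functions of $(\Phi^t(z),\Phi^{t+1}(z))$. So (5.4) again holds with $\lambda=\rho^{1/N}$. The same lemmas give

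$$J^*x^{1+tNK}(Ez)=\big((1-\lambda)\rho^t,\ \varepsilon\Phi^t(z),\ 0\big),$$

from which a linear map recovers $\Phi^t(z)$. □

The function in Lemma 5.1 is not polyhedral, because its clock tells time by the distance to the origin. A cone must tell time by direction, so we now use a clock that turns.

**Proof of Theorem 3.2(a).** By Lemma 6.3(b), there are cones $D_0,\dots,D_{N-1}$, including those of the prefix, whose gates form a chain carrying $(z,1,0)$ to $\rho(\Phi(z),1,0)$. Extend this chain by (5.3).

Let $\lambda=\rho^{1/N}$ and $\omega=e^{2\pi i/N}$. By Lemma 6.2, we can choose $\mu\in(0,1)$ so close to $1$ that all diagonal entries of

$$S=\operatorname{diag}\Big(\frac{1+\lambda}2,\ 1-\frac{1-\lambda\omega}\mu,\ i\kappa,\dots,i\kappa\Big)$$

lie in the interior of $\mathcal S$. With $\alpha=\sqrt{\mu(1-\mu)/2}$, put

$$\begin{aligned}U_j&=\lambda^j(2\alpha,\ \mu\omega^j),&X_j&=(U_j,\varepsilon a_j),\\ V_j&=\lambda^j(-\alpha,\ (1-\mu)\omega^j),&Y_j&=(V_j,\varepsilon b_j).\end{aligned}$$

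Substitution gives $X_{j+1}+Y_{j+1}=Y_j+SX_j$ and

$$\langle U_l,V_j\rangle=-\mu(1-\mu)\lambda^{j+l}\Big(1-\cos\frac{2\pi(j-l)}N\Big). \tag{6.2}$$

Let $B$ be a cube containing $a_l(z)$ for all $l<N$ and $z\in Z$. Let $C_0$ be the convex cone generated by the points

$$(U_l,\varepsilon a),\qquad 0\le l<N,\quad a\in D_l\cap B.$$

It is polyhedral, since each $D_l\cap B$ is a polytope.

Fix $j<N$ and $z\in Z$. Then $X_j\in C_0$, and $\langle X_j,Y_j\rangle=0$ by (6.2) and (1.2). The inner product of $Y_j$ with a generator is

$$\langle U_l,V_j\rangle+\varepsilon^2\langle a,b_j\rangle.$$

For $l=j$ this is nonpositive, because $b_j\in D_j^\circ$. For $l\ne j$ the first term is at most $-\mu(1-\mu)\rho^2(1-\cos(2\pi/N))<0$, and the second is $O(\varepsilon^2)$ uniformly. So $Y_j\in C_0^\circ$ once $\varepsilon$ is small enough.

Since $(X_{j+N},Y_{j+N})(z)=\rho(X_j,Y_j)(\Phi(z))$, these three properties hold for all $j$. By (1.2), condition (5.5) holds with $h=\iota_{C_0}$. Lemma 6.1 gives (2.4), with $E=J(X_0+Y_0)$ and $F=JX_0$. □

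**Proof of Lemma 4.1.** Keep the above data and put

$$X_j'=\frac{X_j}{1+\nu},\qquad Y_j'=Y_j+\nu X_j',\qquad S'=I-(1+\nu)(I-S).$$

For small $\nu>0$, the diagonal entries of $S'$ lie in $\mathcal S$. The primed data satisfy (5.5) with $h=\iota_{C_0}+\frac\nu2\|\cdot\|^2$. Lemma 6.1, applied to $S'$, gives a simulation with $h_1=\iota_C+\frac\nu2\|\cdot\|^2$ and $C=JC_0$. The first coordinate of $X_j'$ is $2\alpha\lambda^j/(1+\nu)$, which supplies the linear functional.

For $r=1+3j$, the vectors $y^r-\nu x^r$ are normal to $C$ at $x^r$, and their norms are bounded by some $c>0$ independent of $j$ and $z$. They are therefore subgradients of $c\operatorname{dist}(\cdot,C)$ at $x^r$. By (2.3), replacing $\iota_C$ with this function does not change the runs. □

## 7. Sharpness proof

It remains to prove parts (b) and (c) of Theorems 3.2 and 3.3. Throughout this section, each $h_k$ is polyhedral or is the indicator function of a closed convex set.

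Consider a run satisfying (3.1). By (2.3), the multipliers $y^r$ with $r\equiv k\pmod K$ converge to some $\bar y_k$. For such $r\ge1$, let

$$\tilde y^r=y^r-\bar y_k=\sum_{j\ge1}\big(x^{r+jK}-x^{r+jK-1}\big). \tag{7.1}$$

Then $\tilde y^{r+NK}=\rho\tilde y^r$.

**Lemma 7.1.** *For all large $r$, the function $h_r$ is finite and affine on the segment $[0,x^r/\rho]$, and*

$$\langle\tilde y^r,x^r\rangle=0,\qquad\langle\tilde y^{r-K},x^r\rangle\le0. \tag{7.2}$$

**Proof.** Let $r\equiv k\pmod K$ and $r>NK$. The domain of $h_k$ is closed, so it contains $0$ as well as $x^r/\rho=x^{r-NK}$. This proves the first claim for an indicator function. For a polyhedral function, we use in addition that the $x^r$ tend to $0$ along finitely many rays.

The point $x^r$ lies in the relative interior of the segment. So the subgradient inequality at $x^r$ is an equality along the segment, and

$$h_k(x^r)-h_k(0)=\langle y^r,x^r\rangle. \tag{7.3}$$

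Apply (7.3) at $r+jNK$, divide by $\rho^j$, and let $j\to\infty$. This gives $h_k(x^r)-h_k(0)=\langle\bar y_k,x^r\rangle$, which proves the equality in (7.2). The subgradient inequality at $x^{r-K}$, together with (7.3) at $r-K$, gives $h_k(x^r)-h_k(0)\ge\langle y^{r-K},x^r\rangle$. This proves the inequality. □

**Proof of Theorem 3.3(b), (c).** Write $\rho=e^{-a}$ and $\beta=a/(NK)$. The sequences $u^r=e^{\beta r}x^r$ and $v^r=e^{\beta r}\tilde y^r$ have period $NK$. Extend them periodically to all integers. By (2.3) and (7.2),

$$v^r-e^{K\beta}v^{r-K}=e^\beta u^{r-1}-u^r,\qquad\langle v^r-v^{r-K},u^r\rangle\ge0.$$

Expand $u^r=\sum_\phi\hat u_\phi e^{ir\phi}$, where $\phi$ ranges over the multiples of $2\pi/(NK)$ in $(-\pi,\pi]$. The equation determines the Fourier coefficients of $v$. Averaging the inequality over a period and using Parseval's identity, we obtain

$$\sum_\phi\|\hat u_\phi\|^2\operatorname{Re}\frac{(1-e^{-iK\phi})(e^{\beta-i\phi}-1)}{1-e^{K\beta-iK\phi}}\ge0. \tag{7.4}$$

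The terms with $e^{iK\phi}=1$ vanish. For the others, put $\tau=\tanh(K\beta/2)$ and note that

$$\begin{aligned}(1-e^{-iK\phi})(1-e^{K\beta+iK\phi})&=(1+e^{K\beta})(1-\cos K\phi)\big(1-i\tau\cot(K\phi/2)\big),\\ e^{\beta-i\phi}-1&=e^\beta(\cos\phi-e^{-\beta}-i\sin\phi).\end{aligned}$$

So the real part in (7.4) is a negative multiple of

$$G(\phi)=e^{-\beta}-\cos\phi+\tau\sin\phi\,\cot(K\phi/2).$$

Suppose that $G>0$ at all these frequencies. Then (7.4) forces $\hat u_\phi=0$ unless $e^{iK\phi}=1$. Hence $u^{r+K}=u^r$, and the run is straight. It thus suffices to prove positivity, and since $G$ is even we may take $\phi>0$.

If $K=2$, then $G(\phi)=e^{-\beta}(1-\cos\phi/\cosh\beta)>0$. This proves (c).

Now let $K\ge3$ and $a<2\pi\tan(\pi/K)$. Choose $\phi_0\in(0,2\pi/K)$, independent of $N$, such that

$$\vartheta:=\frac a{2\pi}\cot(\phi_0/2)<1.$$

First let $\phi_0\le\phi\le\pi$. The angle $K\phi/2$ is a multiple of $\pi/N$ but not of $\pi$, so $|\cot(K\phi/2)|\le N/\pi$. Also, $\tau\le a/(2N)$ and $\sin\phi=(1-\cos\phi)\cot(\phi/2)$. Using $e^{-\beta}\ge1-\beta$, we get

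$$G(\phi)\ge(1-\vartheta)(1-\cos\phi_0)-\beta,$$

which is positive for large $N$.

Next let $0<\phi\le\phi_0$. The function $\sin\phi\cot(K\phi/2)$ extends to a smooth even function on $[-\phi_0,\phi_0]$ with value $2/K$ at $0$. So it is at least $2/K-c(1-\cos\phi)$, where $c$ depends only on $K$ and $\phi_0$. Therefore

$$G(\phi)\ge(1-c\tau)(1-\cos\phi)+\Big(e^{-\beta}-1+\frac2K\tanh\frac{K\beta}2\Big).$$

The last bracket equals $\beta^2/2+O(\beta^3)$, so both terms are positive for large $N$. In both cases, the required size of $N$ depends only on $K$ and $\rho$. This proves (b). □

The last lemma shows that, for polyhedral functions, a straight run cannot amplify small perturbations indefinitely.

**Lemma 7.2.** *Let $h_1,\dots,h_K$ be polyhedral, and let the run from $d$ be straight. For every direction $\dot d$, the one-sided directional derivatives $\dot x^r$ of $x^r(\cdot)$ at $d$ exist and form a bounded sequence.*

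**Proof.** Let $h$ be polyhedral and let $y\in Q:=\partial h(x)$. The set $Q$ is a polyhedron, and $v\mapsto h(x+v)-h(x)$ agrees near $0$ with its support function (cf. [12, Theorem 23.10]). Near $y$, the set $Q$ agrees with $y+D^\circ$, where $D$ is the normal cone of $Q$ at $y$. So, for small $e$,

$$\operatorname{prox}_h(x+y+e)=x+(y+e)-P_Q(y+e)=x+P_De.$$

By induction, the derivatives $\dot x^r$ and $\dot y^r$ exist and satisfy

$$\dot x^r+\dot y^r=\dot x^{r-1}+\dot y^{r-K},\qquad\dot x^r\in D_r,\quad\dot y^r\in D_r^\circ,\quad\langle\dot x^r,\dot y^r\rangle=0,$$

where $D_r$ is the normal cone of $\partial h_r(x^r)$ at $y^r$.

Fix $k$ and consider large $r\equiv k\pmod K$. Since the run is straight, Lemma 7.1 shows that these $x^r$ lie in the relative interior of one segment on which $h_k$ is affine. Hence $\partial h_k(x^r)$ is a fixed polyhedron $Q_k$. By (7.1), $\tilde y^{r+K}=\rho^{1/N}\tilde y^r$. So these $y^r$ eventually lie in the relative interior of one segment contained in $Q_k$, and the normal cone is constant there. (Either segment may be a point.)

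Thus $D_{r-K}=D_r$ for all large $r$, and then

$$\|\dot x^r\|^2=\langle\dot x^r,\dot x^{r-1}+\dot y^{r-K}\rangle\le\langle\dot x^r,\dot x^{r-1}\rangle.$$

So $\|\dot x^r\|$ is eventually nonincreasing. □

**Proof of Theorem 3.2(b), (c).** Let $N_0=N_0(K,\rho)$ in case (b) and $N_0=N_0(K,\rho^2)$ in case (c). Choose $M$ with $\rho M>2^{N_0K}$, and let

$$\Phi(z)=\max\{-1,\min\{1,-Mz\}\},\qquad z\in[-1,1].$$

Suppose that $\Phi$ is simulated with factor $\rho$. For $|z|\le M^{-t}$, (2.5) gives

$$\|x^{1+tNK}(E(z))-x^{1+tNK}(E(0))\|=(\rho M)^t\,|z|\,\|F(1)-F(0)\|. \tag{7.5}$$

Letting $t\to\infty$ and using Lemma 2.1, we get $\rho M\le2^{NK}$. Hence $N>N_0$.

In case (b), the run from $E(0)$ satisfies (3.1), because $\Phi(0)=0$. By Theorem 3.3(b), it is straight. Then Lemma 7.2 contradicts (7.5), since $\rho M>1$.

In case (c), $\Phi$ exchanges $1$ and $-1$, so the run from $E(1)$ satisfies (3.1) with factor $\rho^2$ and period $2N$. By Theorem 3.3(b), it is straight, and so $x^{1+NK}=\rho x^1$. By (2.5), this says that $F(-1)=F(1)$, which contradicts the injectivity of $F$. □
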